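# Representer theorems from infinite samples: the admissible Banach spaces for each loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every nondecreasing lower semicontinuous loss, we determine the Banach spaces in which the representer theorem for regularized learning from infinite samples holds. For a locally Lipschitz loss, it holds if and only if the space is weak\* sequentially dense in its bidual. For a separable space, this means that the space contains no copy of $\ell^1$. For any other finite continuous loss, one must add exactly the condition that the norm be weakly Hahn–Banach smooth. For all remaining losses, reflexivity is necessary and sufficient. A parallel characterization is obtained for countably many samples.

*Keywords:* Representer theorems; Regularized learning; Generalized semi-inner products; Non-reflexive Banach spaces; Hahn–Banach smoothness

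## 1. Introduction

Let $V\neq\{0\}$ be a Banach space over $\mathbb K=\mathbb R$ or $\mathbb C$. The *norming functionals* of a nonzero $f\in V$ form the set
$$D(f):=\{u\in V^*:\ \|u\|=1,\ u(f)=\|f\|\}.$$
A semi-inner product in the sense of Lumer [11] selects one of them for each $f$. So does a generalized semi-inner product (g.s.i.p.) $[\cdot,\cdot]_\varphi$ in the sense of Zhang and Zhang [27]. If it is compatible with the norm, then $J_\varphi(f):=[\cdot,f]_\varphi$ is a positive multiple of a member of $D(f)$, and $J_\varphi(0)=0$. Representer theorems in Banach spaces locate such a functional when $f$ solves a learning problem.

A *sampling system* consists of a probability space $(\Omega,\mathcal F,\mu)$ and a bounded family $\{\nu_\omega:\omega\in\Omega\}\subseteq V^*$ such that $\omega\mapsto\nu_\omega(f)$ is measurable for each $f\in V$. It is *countable* if $\Omega$ is countable and $\mathcal F=2^\Omega$. The *data* are a bounded measurable function $\rho:\Omega\to\mathbb K$. They are *exact* if $\rho(\omega)=\nu_\omega(h)$ for some $h\in V$.

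A *loss* is a nondecreasing lower semicontinuous function $L:[0,\infty)\to[0,\infty]$ with $L(0)=0$ and $L\not\equiv0$. A *regularizer* is a convex, strictly increasing function $g:[0,\infty)\to[0,\infty)$. For $\lambda>0$, one minimizes
$$\mathcal E(f):=\mathcal R(f)+\lambda g(\|f\|),\qquad \mathcal R(f):=\int_\Omega L\big(|\rho(\omega)-\nu_\omega(f)|\big)\,d\mu(\omega).\tag{1.1}$$
A *minimizer* is an $f_0\in V$ with $\mathcal E(f_0)=\inf\mathcal E<\infty$. Let
$$N:=\overline{\operatorname{span}}\{\nu_\omega:\omega\in\Omega\},$$
where the closure is taken in the norm of $V^*$. We call $f_0$ *representable* if $f_0=0$ or $D(f_0)\cap N\ne\emptyset$. We say that *the representer theorem holds* for $(V,L,g)$ if every minimizer is representable, whatever the sampling system, the data and $\lambda$. Existence of a minimizer is not part of this statement.

Zhang and Zhang [27, Theorem 4.3] proved that $J_\varphi(f_0)\in N$ for $L(t)=t^2$ and exact data. They assumed that $V$ is reflexive, strictly convex and Gâteaux differentiable, and that $g'$ is a continuous bijection of $[0,\infty)$. For finitely many samples, representer theorems are known in much greater generality [13,22,24,26,28], and the regularizers that admit them were studied in [1,4,19,20]. In [19], existence of a solution is part of admissibility, and this already forces reflexivity.

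For infinitely many samples, representer theorems were obtained in Hilbert spaces by De Vito et al. [3], and in reflexive spaces by Combettes, Salzo and Villa [2] and by Xu and Ye [25]. Joseph and Rajan [10, Lemma 7] recently dropped reflexivity for power losses. They express a subgradient of the penalty at the minimizer as an integral of the sampling functionals.

Without reflexivity, such an integral need not belong to $N$. Consider the real space $C[0,1]$ with $\|f\|^2=\|f\|_\infty^2+\|f\|_{L^2}^2$. Take point evaluations, Lebesgue measure $m$, $\rho=1$ and $L(t)=g(t)=t^2$. The unique minimizer is the constant $1/(1+2\lambda)$. Its norming functionals are the measures $(P+m)/\sqrt2$ with $P$ a probability measure, while $N$ consists of the purely atomic measures. Using the weak\* closure in the definition of $N$ would remove the difficulty, but that closure is all of $V^*$ whenever the samples separate points.

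Our aim is to decide exactly when the representer theorem holds. Two classical properties enter the answer.

- **(S)** Every element of $V^{**}$ is the weak\* limit of a sequence in $V$.
- **(H)** Every norm-attaining functional on $V$ has a unique norm-preserving extension to $V^{**}$.

A separable space has (S) if and only if it contains no isomorphic copy of $\ell^1$ [15]. Property (H) is the weak Hahn–Banach smoothness of Smith and Sullivan [21]. Our main result, Theorem 4.6, states that for each single loss $L$ and each regularizer $g$, the following conditions on $V$ are necessary and sufficient.

| Loss $L$ | Examples | All sampling systems | Countable systems |
|---|---|---|---|
| finite, locally Lipschitz | $t^p$ with $p\ge1$; Huber; Tukey | (S) | no condition |
| finite, continuous, not locally Lipschitz | $t^p$ with $0<p<1$ | (S) and (H) | (H) |
| finite, discontinuous | the 0–1 loss | reflexive | (H) |
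| takes the value $\infty$ | interpolation; hard constraints | reflexive | reflexive |

Here "locally Lipschitz" means Lipschitz on each interval $[0,b]$. The loss need not be convex, and the norm need not be smooth or strictly convex.

Section 2 puts (S), (H) and reflexivity into the forms we need. It draws on classical work on spaces containing $\ell^1$ and on Pettis integration [7,14,15,16], and on the relation between unique extensions and norming subspaces [6]. Related measurability questions in nonseparable duals are treated in [17]. Section 3 proves sufficiency. Section 4 contains the main constructions, which turn the failure of a condition into a learning problem with the prescribed loss and a non-representable global minimizer. In Section 5 we find the exact range of validity of the theorem of [27], and we obtain norm-convergent finite expansions from random samples.

## 2. Weak\* sequential density and Hahn–Banach smoothness

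We regard $V$ as a subspace of $V^{**}$, and $V^*$ as a subspace of $V^{***}$. Besides textbook results, we use three theorems.

- (Rosenthal [18], Dor [5].) A Banach space contains no copy of $\ell^1$ if and only if each of its bounded sequences has a weakly Cauchy subsequence.
- (Odell and Rosenthal [15].) A separable Banach space has (S) if and only if it contains no copy of $\ell^1$.
- (James [8].) A nonempty closed bounded convex subset of a Banach space is weakly compact if the real part of every continuous linear functional attains its infimum on it.

The complex case of the second theorem follows from the real case. Indeed, (S) depends only on the underlying real space, and by the first theorem so does the absence of $\ell^1$.

The first lemma is well known [12,15].

**Lemma 2.1.** *If $V$ has (S), then each $z\in V^{**}$ is the weak\* limit of a sequence in $V$ whose terms have norm at most $\|z\|$.*

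**Proof.** Let $f_k\to z$ weak\*, let $B:=\{f\in V:\|f\|\le\|z\|\}$, and let $C_n$ be the convex hull of $\{f_k:k\ge n\}$. If $\operatorname{dist}(B,C_n)>0$, separation gives $v\in V^*$ with $\inf_{k\ge n}\operatorname{Re}v(f_k)>\|z\|\|v\|$. This contradicts $v(f_k)\to z(v)$. We may therefore choose $h_n\in B$ within $1/n$ of $C_n$, and then $h_n\to z$ weak\*. $\square$

For a closed subspace $W\subseteq V^*$, put
$$\|f\|_W:=\sup\{|v(f)|:v\in W,\ \|v\|\le1\}.$$
By the Hahn–Banach theorem,
$$\|f\|_W=\min\{\|z\|:\ z\in V^{**},\ z(v)=v(f)\text{ for all }v\in W\}.\tag{2.1}$$

**Proposition 2.2.** *The space $V$ has (H) if and only if $D(e)\cap W\neq\emptyset$ whenever $W\subseteq V^*$ is a closed subspace and $\|e\|_W=\|e\|=1$.*

**Proof.** Assume (H). Choose $v_n$ in the unit ball of $W$ with $v_n(e)\to1$, and let $\Phi$ be a weak\* cluster point of $(v_n)$ in $V^{***}$. Then $u:=\Phi|_V$ lies in $D(e)$, and $\Phi$ is a norm-preserving extension of $u$. Hence $\Phi=u$. Thus $u$ is a weak cluster point of $(v_n)$, and so $u\in W$.

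Now assume that (H) fails. There are a unit vector $e$ and $\Phi\in V^{***}\setminus V^*$ with $\|\Phi\|=\Phi(e)=1$. We claim that there are $z\in V^{**}$ and $\Phi_0\in V^{***}$ with
$$\|\Phi_0\|=\Phi_0(e)=1,\qquad \operatorname{Re}\Phi_0(z)<\operatorname{Re}z(u)\quad\text{for all }u\in D(e).\tag{2.2}$$
If $D(e)$ is weakly compact, it is a weak\* compact convex subset of $V^{***}$ that omits $\Phi$. Separation then gives (2.2) with $\Phi_0=\Phi$. Otherwise, James's theorem gives $z\in V^{**}$ whose real part does not attain its infimum on $D(e)$. In that case let $\Phi_0$ be a weak\* cluster point in $V^{***}$ of a minimizing sequence.

Put $z_0:=z-\Phi_0(z)e$ and $W:=\ker z_0$. By (2.2), $\operatorname{Re}z_0>0$ on $D(e)$, so $D(e)\cap W=\emptyset$. Every element of $V^{**}$ that agrees with $e$ on $W$ has the form $e+\alpha z_0$, and
$$\|e+\alpha z_0\|\ge|\Phi_0(e+\alpha z_0)|=1.$$
By (2.1), $\|e\|_W=1$. $\square$

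The next lemma produces subspaces that nearly annihilate a unit vector.

**Lemma 2.3.** *Let $\|e\|=1$, $u\in D(e)$, $z\in V^{**}$ and $\varepsilon>0$. Suppose that a family $\sigma_i\in V^*$ satisfies*
$$\sigma_i(e)=0,\qquad z(\sigma_i)=1\qquad\text{for all }i.\tag{2.3}$$
*For all large $M>0$, the closed span $W$ of the functionals $u+M\sigma_i$ satisfies $\|e\|_W\le\varepsilon$.*

**Proof.** Let $z':=z-z(u)e$. The identity $z'(v)=Mv(e)$ holds for each $v=u+M\sigma_i$, and hence on $W$. Thus $\|e\|_W\le\|z'\|/M$. $\square$

**Proposition 2.4.** *Suppose that $V$ fails (S), and let $\varepsilon>0$. There are a unit vector $e$, a functional $u\in D(e)$ and a sampling system such that $\|e\|_N\le\varepsilon$, $\nu_\omega(e)=1$ for all $\omega$, and*
$$\int_\Omega\nu_\omega(f)\,d\mu(\omega)=u(f),\qquad f\in V.$$
*If $V$ contains $\ell^1$, the probability space can be taken to be $[0,1)$ with Lebesgue measure.*

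**Proof.** It suffices to find $e$, $z$ and a sampling system $\{\sigma_\omega\}$ satisfying (2.3), with $\int\sigma_\omega(f)\,d\mu=0$ for all $f\in V$. We then take $\nu_\omega:=u+M\sigma_\omega$ as in Lemma 2.3.

*Case 1: some subspace $Y\subseteq V$ is isomorphic to $\ell^1$.* There is a bounded linear surjection $Q:Y\to C[0,1]$. Choose a unit vector $e\in Y$ such that $Qe$ is constant. The adjoint $Q^*$ embeds the space of measures on $[0,1]$ isomorphically into $Y^*$. Hence $Q^*m\mapsto\sum_x m(\{x\})$ extends to some $\zeta\in Y^{**}$. Put $z(v):=\zeta(v|_Y)$ for $v\in V^*$.

For a half-open dyadic interval $I\subseteq[0,1)$, let $m_I$ be normalized Lebesgue measure on $I$. Extend $Q^*m_I$ to $v_I\in V^*$ with $\|v_I\|\le\|Q\|$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $w_I$ be the weak\* limit along $\mathcal U$ of the averages of $v_{I'}$ over the dyadic intervals $I'\subseteq I$ of length $2^{-n}$. Then $\|w_I\|\le\|Q\|$ and $w_I|_Y=Q^*m_I$. Moreover, $w_I$ is the mean of the two functionals attached in this way to the halves of $I$.

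Let $I_n(\omega)$ be the dyadic interval of length $2^{-n}$ containing $\omega$, and let $\tau_\omega$ be the weak\* limit of $w_{I_n(\omega)}$ along $\mathcal U$. For $f\in V$, the functions $\omega\mapsto w_{I_n(\omega)}(f)$ form a bounded martingale. It converges almost everywhere, necessarily to $\tau_\omega(f)$. Thus $\omega\mapsto\tau_\omega(f)$ is Lebesgue measurable and has integral $w_{[0,1)}(f)$.

For $y\in Y$, continuity of $Qy$ gives $\tau_\omega(y)=(Qy)(\omega)$ at every $\omega$. It follows that $z(\tau_\omega)=1$, whereas $z(w_{[0,1)})=0$. The family $\sigma_\omega:=\tau_\omega-w_{[0,1)}$ has the required properties.

*Case 2: $V$ contains no copy of $\ell^1$.* Fix a unit vector $e$, and choose $z\in V^{**}$ that is not the weak\* limit of a sequence in $V$. Let $\Omega$ be the set of closed separable subspaces of $V$ that contain $e$. If $z$ vanished on the annihilator $Y^\perp$ of some $Y\in\Omega$, it would belong to $Y^{**}$, contrary to the Odell–Rosenthal theorem. Hence
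$$d(Y):=\|z|_{Y^\perp}\|>0,\qquad Y\in\Omega.$$
The function $d$ is nonincreasing under inclusion, and every countable subset of $\Omega$ has an upper bound in $\Omega$. Therefore $d_0:=\inf d$ is attained and is positive. Choose $\sigma_Y\in Y^\perp$ with $z(\sigma_Y)=1$ and $\|\sigma_Y\|\le2/d_0$.

Call a subset of $\Omega$ *large* if it contains $\{Y:Y\supseteq Y_0\}$ for some $Y_0\in\Omega$. Countable intersections of large sets are large, and in particular nonempty. The large sets and their complements therefore form a $\sigma$-algebra. Giving them measure $1$ and $0$, respectively, defines a probability measure. For each $f\in V$, the function $Y\mapsto\sigma_Y(f)$ vanishes on a large set. It is thus measurable with integral zero. $\square$

**Proposition 2.5.** *Suppose that $V$ is not reflexive, and let $\|e\|=1$ and $\varepsilon>0$. There is a bounded sequence $(v_n)_{n\ge0}$ in $V^*$ whose closed span $W$ satisfies $\|e\|_W\le\varepsilon$, and such that*
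$$v_n(f)=v_n(e)\text{ for all }n\quad\Longrightarrow\quad\|f\|\ge1.\tag{2.4}$$

**Proof.** The hyperplane $\{v\in V^*:v(e)=0\}$ is not reflexive. By the Eberlein–Šmulian theorem, it contains a bounded sequence $(w_n)$ with no weak cluster point. Let $\Phi$ be its weak\* limit in $V^{***}$ along a free ultrafilter $\mathcal U$, and put $w:=\Phi|_V$. Since $\Phi\ne w$, some $z\in V^{**}$ satisfies $\Phi(z)-z(w)=1$.

Along $\mathcal U$, we have $w_n-w\to0$ weak\* in $V^*$ and $z(w_n-w)\to1$. Keep the indices with $|z(w_n-w)|>1/2$, and put
$$\sigma_n:=\frac{w_n-w}{z(w_n-w)}.$$
After relabeling, this is a bounded sequence that satisfies (2.3) and has $0$ as a weak\* cluster point. Take $u\in D(e)$ and $v_n:=u+M\sigma_n$ as in Lemma 2.3. If $v_n(f)=v_n(e)=1$ for all $n$, then $u(f)=1$, and so $\|f\|\ge1$. $\square$

## 3. Representation of minimizers

Fix a problem (1.1). Our first result does not presuppose a minimizer. It bounds the failure of $N$ to norm a vector by the excess error of that vector.

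**Theorem 3.1.** *Assume one of the following:*

*(a) $V$ is reflexive;*

*(b) $V$ has (S), and $L$ is finite and continuous;*

*(c) the sampling system is countable, and $L$ is finite.*

*Then every $f\in V$ with $\mathcal E(f)<\infty$ satisfies*
$$\lambda\big(g(\|f\|)-g(\|f\|_N)\big)\le\mathcal E(f)-\inf\mathcal E.\tag{3.1}$$

**Proof.** We must show that $\inf\mathcal E\le\mathcal R(f)+\lambda g(\|f\|_N)$. By (2.1), there is $z\in V^{**}$ with $\|z\|=\|f\|_N$ and $z(\nu_\omega)=\nu_\omega(f)$ for all $\omega$. In case (a), evaluate $\mathcal E$ at $z\in V$.

In case (b), Lemma 2.1 gives $f_n\in V$ with $\|f_n\|\le\|z\|$ and $\nu_\omega(f_n)\to\nu_\omega(f)$ for every $\omega$. The residuals are uniformly bounded, so $\mathcal R(f_n)\to\mathcal R(f)$ by dominated convergence. The inequality follows.

In case (c), fix $r>\|z\|$ and finite sets $\Omega_n\uparrow\Omega$. By Helly's lemma, there are $f_n\in V$ with $\|f_n\|\le r$ and $\nu_\omega(f_n)=z(\nu_\omega)$ for $\omega\in\Omega_n$. Since $L$ is bounded on bounded sets, we again have $\mathcal R(f_n)\to\mathcal R(f)$. Hence $\inf\mathcal E\le\mathcal R(f)+\lambda g(r)$. A regularizer is continuous, so we may let $r\downarrow\|z\|$. $\square$

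**Corollary 3.2.** *If $V$ has (H) and one of (a)–(c) holds, then every minimizer is representable.*

**Proof.** For a minimizer $f_0\ne0$, (3.1) gives $\|f_0\|_N=\|f_0\|$. Apply Proposition 2.2 to $f_0/\|f_0\|$. $\square$

For a locally Lipschitz loss, an exact penalty argument makes (H) unnecessary.

**Theorem 3.3.** *Let $L$ be finite and locally Lipschitz, and let $f_0\neq0$ be a minimizer. There are $u\in D(f_0)$ and a bounded measurable function $c$ such that*
$$u(f)=\int_\Omega c(\omega)\nu_\omega(f)\,d\mu(\omega),\qquad f\in V.\tag{3.2}$$
*If $V$ has (S) or the sampling system is countable, then $u\in N$.*

**Proof.** Put $r:=\|f_0\|$ and $\kappa:=\lambda(g(r)-g(0))/r>0$. By convexity, $\lambda(g(r)-g(s))\ge\kappa(r-s)$ for $0\le s\le r$. Let $K>0$ be a Lipschitz constant of $L$ on $[0,\sup|\rho|+r\sup\|\nu_\omega\|]$, and set
$$p(f):=\int_\Omega|\nu_\omega(f)|\,d\mu(\omega).$$
If $\|f\|\le r$, minimality of $f_0$ gives
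$$\kappa(r-\|f\|)\le\mathcal R(f)-\mathcal R(f_0)\le Kp(f_0-f).$$
With $C:=K/\kappa$, we therefore have $r\le\|f\|+Cp(f_0-f)$ for every $f\in V$. The seminorm
$$q(h):=\inf_{f\in V}\{\|f\|+Cp(h-f)\}$$
satisfies $q\le\|\cdot\|$, $q\le Cp$ and $q(f_0)=r$. The Hahn–Banach theorem gives a linear functional $u$ with $|u|\le q$ and $u(f_0)=r$. Thus $u\in D(f_0)$.

Since $|u|\le Cp$, the functional $u$ factors through a bounded functional on the subspace of $L^1(\mu)$ formed by the functions $\omega\mapsto\nu_\omega(f)$. Extending the latter to $L^1(\mu)$ yields (3.2).

For a countable system, (3.2) expresses $u$ as an absolutely convergent series in $N$. Suppose instead that $V$ has (S), and let $z\in V^{**}$ vanish on $N$. Choose a bounded sequence $f_n\to z$ weak\*. By dominated convergence,
$$z(u)=\lim_n\int_\Omega c(\omega)\nu_\omega(f_n)\,d\mu(\omega)=\int_\Omega c(\omega)z(\nu_\omega)\,d\mu(\omega)=0.$$
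Hence $u\in N$. $\square$

For convex losses, identities of the form (3.2) are the familiar characterization equations; see [27, Theorem 4.4] and [2,3,10]. The example in Section 1 shows that the further conclusion $u\in N$ requires a hypothesis.

## 4. Non-representable minimizers and the characterization

We call a sampling system with data an *obstruction* if there are a unit vector $e$ and $\Lambda>0$ such that $\mathcal R(e)<\infty$, $D(e)\cap N=\emptyset$, and
$$\mathcal R(f)-\mathcal R(e)\ge\Lambda(1-\|f\|),\qquad f\in V,\tag{4.1}$$
with strict inequality unless $\nu_\omega(f)=\nu_\omega(e)$ almost everywhere.

**Lemma 4.1.** *Given an obstruction and any regularizer $g$, there is $\lambda>0$ for which $e$ is a minimizer that is not representable. If $V$ is strictly convex, $e$ is the only minimizer. If $V$ is separable, then after a null set is removed from $\Omega$, no minimizer is representable.*

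**Proof.** Let $b$ be a subgradient of $g$ at $1$. Then $b\ge g(1)-g(0)>0$. For $\lambda:=\Lambda/b$, we have
$$\lambda\big(g(\|f\|)-g(1)\big)\ge\Lambda(\|f\|-1).$$
Adding (4.1) shows that $e$ is a minimizer.

Any minimizer $f$ gives equality in (4.1). Hence $f-e$ belongs to
$$Z:=\{w\in V:\nu_\omega(w)=0\text{ almost everywhere}\},$$
and $\|f\|=1$. Applying (4.1) to $(e+f)/2$ gives $\|(e+f)/2\|\ge1$. So $f=e$ if $V$ is strictly convex.

If $V$ is separable, then $Z$ has a countable dense subset. After removing a null set, we may assume that every $\nu_\omega$ vanishes on $Z$. This leaves $\mathcal E$ unchanged and does not enlarge $N$. Every minimizer $f$ then satisfies $D(f)\cap N=D(e)\cap N=\emptyset$. $\square$

Since $L$ need not be convex, we need a substitute for its supporting lines. Let $K,\gamma>0$ and $t\ge0$. We call $(K,t,\gamma)$ a *supporting triple* of a finite loss $L$ if
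$$L(|t+y|)-L(t)>K\min\{\operatorname{Re}y,\gamma\},\qquad y\in\mathbb K\setminus\{0\}.\tag{4.2}$$

**Lemma 4.2.** *Let $L$ be a finite loss.*

*(i) If $L(a)>0$, there are supporting triples with $L(t)\le Ka$ and $\gamma$ arbitrarily large.*

*(ii) If $L$ is not Lipschitz on $[0,a]$, there are supporting triples with $t<a$ and $K$ arbitrarily large.*

**Proof.** Fix $b>0$. By lower semicontinuity, $L(s)-Ks$ attains its minimum on $[0,b]$. If $t,t'$ are minimum points for $K<K'$, respectively, adding the two minimality inequalities gives $t\le t'$. The open intervals spanned by the sets of minimum points are thus disjoint. So the minimum point is unique for all but countably many $K$.

Suppose that the minimum point $t$ is unique and $t<b$. Put $\gamma:=b-t$. Then
$$L(s)-L(t)>K\min\{s-t,\gamma\},\qquad s\ge0,\ s\ne t.$$
For $s\le b$ this is minimality, and for $s>b$ it follows from $L(s)\ge L(b)$. Since $|t+y|-t\ge\operatorname{Re}y$, we obtain (4.2) when $|t+y|\ne t$. If $|t+y|=t$ and $y\neq0$, then $\operatorname{Re}y<0$, and (4.2) again holds.

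For (i), take any $b>a$ and choose $0<K<L(a)/b$ with a unique minimum point $t$. Comparison with $s=0$ gives $L(t)\le Kt<L(a)$. Hence $t<a$, $L(t)\le Ka$ and $\gamma>b-a$.

For (ii), let $K_0>0$. There are $0\le s<b\le a$ with $L(b)-L(s)>K_0(b-s)$. Choose $K>K_0$ for which this inequality persists and the minimum point $t$ on $[0,b]$ is unique. Then $t<b$. $\square$

**Proposition 4.3.** *If $L$ is finite and $V$ fails (S), there is an obstruction with exact data.*

**Proof.** Take $e$, $u$ and $\{\nu_\omega\}$ from Proposition 2.4 with $\varepsilon<1$. Then $D(e)\cap N=\emptyset$. Fix $a$ with $L(a)>0$, and choose a supporting triple with
$$L(t)\le Ka,\qquad \gamma\ge(a+2)\sup_\omega\|\nu_\omega\|.$$
Put $\rho(\omega):=\nu_\omega((1+t)e)=1+t$. The residual of $f$ is $t+\nu_\omega(e-f)$, and $\mathcal R(e)=L(t)$.

If $\|e-f\|\le a+2$, integrating (4.2) gives
$$\mathcal R(f)-\mathcal R(e)\ge K\operatorname{Re}u(e-f)\ge K(1-\|f\|).$$
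The first inequality is strict unless $\nu_\omega(e-f)=0$ almost everywhere. If $\|e-f\|>a+2$, then $\|f\|>a+1$, and
$$\mathcal R(f)-\mathcal R(e)\ge-L(t)\ge-Ka>K(1-\|f\|).$$
Thus (4.1) holds with $\Lambda=K$. $\square$

In the next construction, the samples are the increments of a norming sequence. Their residuals are placed at points where the loss is increasingly steep.

**Proposition 4.4.** *If $L$ is finite but not locally Lipschitz, and $V$ fails (H), there is a countable obstruction.*

**Proof.** By Proposition 2.2, there are a unit vector $e$ and a closed subspace $W$ with $\|e\|_W=1$ and $D(e)\cap W=\emptyset$. Fix $a$ such that $L$ is not Lipschitz on $[0,a]$.

Choose a supporting triple $(K_1,t_1,\gamma_1)$ with $\gamma_1\ge2$. For $k\ge2$, use Lemma 4.2(ii) inductively to choose supporting triples with
$$t_k<a,\qquad K_k\ge2^k,\qquad \frac{L(a)}{K_k}\le2^{-k}\min_{n<k}\gamma_n.$$
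Then
$$\sum_{k>n}\frac{L(t_k)}{K_k}\le\frac{\gamma_n}2,\qquad n\ge1.\tag{4.3}$$
Put $u_0:=0$. Since $\|e\|_W=1$, we can choose $u_1,u_2,\dots$ in the unit ball of $W$ so that the numbers $\varepsilon_n:=1-\operatorname{Re}u_n(e)$ satisfy
$$\varepsilon_n\to0,\qquad \varepsilon_n\le\frac{\gamma_{n+1}}2\quad(n\ge0).\tag{4.4}$$
For $n=0$, the inequality holds because $\gamma_1\ge2$.

Let $\Omega:=\{1,2,\dots\}$ and $\Lambda:=(\sum_n1/K_n)^{-1}$. Define
$$\mu(\{n\}):=\frac{\Lambda}{K_n},\qquad \nu_n:=u_n-u_{n-1},\qquad \rho(n):=\nu_n(e)+t_n.$$
The functionals and the data are bounded, and $N\subseteq W$.

Fix $f\in V$, and put
$$y_n:=\nu_n(e-f),\qquad d_n:=\frac{L(|t_n+y_n|)-L(t_n)}{K_n}.$$
Then $\mathcal R(f)-\mathcal R(e)=\Lambda\sum_nd_n$, and the series converges absolutely. Telescoping gives
$$\sum_{k=1}^n\operatorname{Re}y_k=\operatorname{Re}u_n(e-f)\ge1-\varepsilon_n-\|f\|,\qquad n\ge0.\tag{4.5}$$

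Suppose first that $\operatorname{Re}y_n\le\gamma_n$ for all $n$. By (4.2), $d_n-\operatorname{Re}y_n\ge0$, with equality only if $y_n=0$. Letting $n\to\infty$ in (4.5), we find
$$\sum_kd_k\ge1-\|f\|+\sum_k(d_k-\operatorname{Re}y_k).$$
This gives (4.1), strictly unless every $y_k$ vanishes.

Otherwise, let $n$ be the first index with $\operatorname{Re}y_n>\gamma_n$. By (4.2), $d_k\ge\operatorname{Re}y_k$ for $k<n$, and $d_n>\gamma_n$. For $k>n$ we use $d_k\ge-L(t_k)/K_k$. By (4.3)–(4.5),
$$\sum_kd_k>(1-\varepsilon_{n-1}-\|f\|)+\gamma_n-\frac{\gamma_n}2\ge1-\|f\|.$$
So (4.1) is strict in this case. $\square$

**Proposition 4.5.** *Let $V$ be non-reflexive. If $L$ takes the value $\infty$, there is a countable obstruction. If $L$ is finite and discontinuous, there is an obstruction.*

**Proof.** Take $e$, $(v_n)$ and $W$ from Proposition 2.5 with $\varepsilon<1$. All our sampling functionals will lie in $W$, so $D(e)\cap N=\emptyset$. If $v_n(e-f)=0$ for all $n$, then $f$ and $e$ have the same samples, and (4.1) follows from (2.4). It remains to arrange $\mathcal R(e)<\infty$ and strict inequality in (4.1) whenever
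$$v_n(e-f)\ne0\quad\text{for some }n.\tag{4.6}$$
We use the following consequence of the parallelogram identity:
$$\max\{|t+y|,|t-y|\}\ge(t^2+|y|^2)^{1/2},\qquad t\ge0,\ y\in\mathbb K.\tag{4.7}$$

Suppose that $L$ takes the value $\infty$. Let $a:=\sup\{s:L(s)<\infty\}$, and choose $t_k\to a$ with $L(t_k)<\infty$. Let $\Omega$ consist of the triples $\omega=(n,k,\theta)$ with $n,k\ge0$ and $\theta=\pm1$. Put
$$\nu_\omega:=\theta v_n,\qquad \rho(\omega):=\nu_\omega(e)+t_k.$$
Give $\omega$ a mass proportional to $2^{-n-k}/(1+L(t_k))$. Then $\mathcal R(e)<\infty$. Under (4.6), inequality (4.7) shows that some residual of $f$ has modulus greater than $a$. Hence $\mathcal R(f)=\infty$, and any $\Lambda>0$ works.

Suppose now that $L$ is finite and discontinuous. Being nondecreasing and lower semicontinuous, it is left continuous. So $\kappa:=L(a+)-L(a)>0$ for some $a\ge0$. Choose $\delta>0$ such that $L(s)\ge L(a)-\kappa/2$ for $s\ge\max\{a-\delta,0\}$. By (4.7),
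$$\tfrac12\big(L(|a+y|)+L(|a-y|)\big)\ge L(a)+\frac\kappa4,\qquad0<|y|\le\delta.\tag{4.8}$$
Put $\Lambda:=\kappa/8$ and $B:=2+L(a)/\Lambda$, and choose $\eta>0$ with $\eta B\sup_n\|v_n\|\le\delta$. On $\Omega:=(0,1)\times\{\pm1\}$ with the uniform measure, define
$$\nu_{(s,\theta)}:=\theta\eta(1-s)\sum_{n\ge0}s^nv_n,\qquad \rho(s,\theta):=\nu_{(s,\theta)}(e)+a.$$
Then $\mathcal R(e)=L(a)$.

Let $f$ satisfy (4.6). The power series $\sum_ns^nv_n(e-f)$ has at most countably many zeros in $(0,1)$. If $\|e-f\|\le B$, we may therefore integrate (4.8) to get
$$\mathcal R(f)-\mathcal R(e)\ge\frac\kappa4>\Lambda(1-\|f\|).$$
If $\|e-f\|>B$, then
$$\Lambda(1-\|f\|)<\Lambda(2-B)=-L(a)\le\mathcal R(f)-\mathcal R(e).\qquad\square$$

We can now prove the main result.

**Theorem 4.6.** *Let $V$ be a real or complex Banach space, $L$ a loss and $g$ a regularizer.*

*(i) If $L$ is finite and locally Lipschitz, the representer theorem holds if and only if $V$ has (S). For countable systems it always holds.*

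*(ii) If $L$ is finite and continuous but not locally Lipschitz, it holds if and only if $V$ has (S) and (H). For countable systems it holds if and only if $V$ has (H).*

*(iii) If $L$ is finite and discontinuous, it holds if and only if $V$ is reflexive. For countable systems it holds if and only if $V$ has (H).*

*(iv) If $L$ takes the value $\infty$, it holds if and only if $V$ is reflexive. The same is true for countable systems.*

*If the relevant condition fails and $V$ is separable or strictly convex, there is a problem of the corresponding kind that has minimizers, none of which is representable.*

**Proof.** Sufficiency in (i) is Theorem 3.3. Sufficiency in (ii)–(iv) follows from Corollary 3.2, since reflexive spaces have (H).

For necessity, Proposition 4.3 supplies an obstruction when (S) fails in (i) or (ii). Proposition 4.4 supplies a countable one when (H) fails in (ii) or (iii). When $V$ is not reflexive, Proposition 4.5 supplies an obstruction in (iii) and a countable one in (iv). Lemma 4.1 then gives necessity and the last assertion. $\square$

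In Propositions 4.3 and 4.5, even approximate representation fails. There we can arrange $\|e\|_N\le\varepsilon$ for any $\varepsilon\in(0,1)$. For $u\in D(e)$ and $v\in N$, this gives
$$1-\|u-v\|\le|v(e)|\le\varepsilon(1+\|u-v\|).$$
Hence $\operatorname{dist}(D(e),N)\ge(1-\varepsilon)/(1+\varepsilon)$, while this distance can never exceed $1$.

The conditions in Theorem 4.6 are distinct, as the following non-reflexive spaces show.

| Space, with the supremum norm | (S) | (H) |
|---|---|---|
| $c_0$ | yes | yes |
| $c$ | yes | no |
| $c_0(\Gamma)$, $\Gamma$ uncountable | no | yes |

Indeed, $c_0$ and $c$ are separable and contain no copy of $\ell^1$, while a weak\* limit of a sequence in $c_0(\Gamma)$ has countable support. The decomposition $\ell^\infty(\Gamma)^*=\ell^1(\Gamma)\oplus_1c_0(\Gamma)^\perp$ gives (H) in the first and third rows. On $c$, the closed span of the coordinate functionals norms the vector $(1-1/n)_{n\ge1}$, but omits its only norming functional, the limit. So (H) fails by Proposition 2.2. Since $c$ and $c_0$ are isomorphic, the answer in (ii) depends on the particular norm.

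## 5. Applications to generalized semi-inner products and random samples

We first return to the setting of [27, Theorem 4.3], where a g.s.i.p. is fixed in advance.

**Corollary 5.1.** *Let $[\cdot,\cdot]_\varphi$ be a compatible g.s.i.p. on $V$, let $L(t)=t^2$, and let $g$ be a regularizer. The following are equivalent:*

*(a) $J_\varphi(f_0)\in N$ for every minimizer $f_0$ of every problem (1.1) with exact data;*

*(b) $V$ is Gâteaux differentiable and has (S).*

*For separable $V$, property (S) may be replaced by the absence of a copy of $\ell^1$.*

**Proof.** Gâteaux differentiability means that every $D(f)$ is a singleton. Thus (b) implies (a) by Theorem 3.3. Conversely, (a) implies (S) by Proposition 4.3 and Lemma 4.1.

Suppose that $D(e)$ has two elements for some unit vector $e$. One of them, say $u$, is not proportional to $J_\varphi(e)$. Take $u$ as the only sampling functional, with the exact datum $u(2e)=2$. Then
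$$\mathcal R(f)-\mathcal R(e)=|2-u(f)|^2-1\ge2\big(1-\operatorname{Re}u(f)\big)\ge2(1-\|f\|).$$
As in Lemma 4.1, $e$ is a minimizer for a suitable $\lambda$. This contradicts (a). The last statement is the Odell–Rosenthal theorem. $\square$

In a separable space, finite combinations approximating the norming functional can be read off from a random sample. We use the following part of a theorem of van Handel [23, Theorem 1.3].

Let $\mathcal G$ be a uniformly bounded family of real Borel functions on a Polish space, with a countable subset that is dense for pointwise convergence. Suppose that there are no sequence $(h_i)$ in $\mathcal G$ and numbers $\alpha<\beta$ such that
$$\bigcap_{i\in A}\{h_i<\alpha\}\cap\bigcap_{i\notin A}\{h_i>\beta\}\ne\emptyset\qquad\text{for every }A\subseteq\mathbb N.\tag{5.1}$$
Then, for every Borel probability measure, the strong law of large numbers holds uniformly over $\mathcal G$.

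**Corollary 5.2.** *Let $V$ be separable and contain no copy of $\ell^1$. Let $L$, $f_0$, $u$ and $c$ be as in Theorem 3.3. If $\omega_1,\omega_2,\dots$ are independent with law $\mu$, then almost surely*
$$\Big\|u-\frac1n\sum_{j=1}^nc(\omega_j)\nu_{\omega_j}\Big\|\longrightarrow0.$$

**Proof.** Let $X$ be a closed ball of $V^*$ containing all the functionals $c(\omega)\nu_\omega$. In the weak\* topology, $X$ is compact and metrizable, and its Borel $\sigma$-algebra is generated by the evaluations at vectors of $V$. Hence $\omega\mapsto c(\omega)\nu_\omega$ is measurable.

Let $\mathcal G$ consist of the functions $v\mapsto\operatorname{Re}v(f)$ on $X$, where $\|f\|\le1$. It is uniformly bounded and has a countable pointwise dense subset. A sequence satisfying (5.1) would come from a bounded sequence in $V$ with no weakly Cauchy subsequence. The Rosenthal–Dor theorem excludes this. The uniform strong law, together with (3.2), gives the assertion. $\square$

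Finally, Corollary 5.2 does not require $V^*$ to be separable, or the integral in (3.2) to exist in the sense of Bochner. It applies, for example, to the James tree space [9], which is separable, contains no copy of $\ell^1$ and has a nonseparable dual.
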